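# A Meta-Level Design That Matches Every Symmetric Adaptive Design: A Sharp Oracle Inequality for the Ideal Estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who is unsure which adaptive design to use would like to choose during the experiment, and to do as well as the best design would have done on its own. Zhang, Hudson, Petersen and van der Laan (2024) call this stand-alone value the ideal estimand. Their meta-level design optimizes a proxy for it, and they leave the ideal estimand open. We solve the selection problem for discrete covariates and finitely valued, delayed outcomes, with no surrogacy assumption. We construct one design that competes with all adaptive designs that are indifferent to the names of the covariate strata. These include designs that pool strata, combine surrogates, or are tuned to the true distribution. Suppose that $n$ participants enter over $T$ periods and that the primary outcome is delayed by $d$ periods. Up to a polynomially small term, our design loses at most a fraction $d/T+O(\log\log n/\log n)$ of the mean absolute treatment effect. This fraction is optimal, including the iterated logarithm. It cannot be improved even when there are only two candidates: never treat, and treat until the first adverse event.

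## 1 Introduction

### 1.1 Overview

Covariate-adjusted response-adaptive (CARA) designs move treatment probabilities toward the arm that appears better for each kind of participant. Specifying one involves many choices: which surrogate to follow, how long to explore, and how much to borrow across covariate values. The right choices depend on the unknown distribution. Zhang et al. (2024) therefore proposed an Online Super Learner Adaptive Design, which scores a library of candidate designs as data accumulate and follows the leader.

Their score is *context-specific*. It evaluates the probabilities that a candidate would announce on the history of the experiment actually run. Left to itself, however, the candidate would have collected different data. Its mean primary outcome in its own experiment is the *ideal estimand*, whose study Zhang et al. leave to future work. The two scores can rank designs in opposite orders (Section 3). This raises the question of whether any meta-level design has the guarantee expected of a Super Learner: an oracle inequality with leading constant one, against the stand-alone value of the best candidate.

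We answer this question when the covariate divides the population into strata of arbitrary, unknown sizes. If all strata are large, the optimal treatment rule can simply be learned. The problem is hard when many strata are small, as with clinics, products or detailed covariate profiles. Then no design need come near the optimal rule, and the choice of design has a first-order effect. Our answer has three parts.

First, we estimate the ideal estimand simultaneously for all designs that run a common adaptive rule separately in each small stratum. The estimator extrapolates: it forecasts the whole experiment from an initial fraction of order $\log\log n/\log n$ (Theorem 1).

Second, we show that an oracle gains almost nothing by pooling strata, even though it collects its data adaptively (Theorem 2). This yields one design $\hat g$ such that, for every distribution and every design $g$ whose value is unaffected by renaming the strata,

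$$
\Psi(\hat g)\ \ge\ \Psi(g)-\Big(\frac dT+C\,\frac{\log\log n}{\log n}\Big)\bar\Delta-Cn^{-\gamma}. \tag{1}
$$

Here $\Psi$ is the ideal estimand, $\bar\Delta$ is the mean absolute conditional average treatment effect (CATE), and $\gamma>0$ (Theorem 3).

Third, we prove that the coefficient of $\bar\Delta$ in (1) is optimal up to a constant, already for two explicit candidates (Theorem 4).

In summary, the oracle inequality exists, its remainder is necessarily logarithmic, and competing with all symmetric designs costs the same order as competing with two.

### 1.2 Related Work

**Selecting among adaptive designs.** Exponential weighting competes with the advice that candidates give on the realized history (Auer et al., 2002), which corresponds to the context-specific score. Agarwal et al. (2017) showed that a master algorithm can starve a good candidate of data. Their corralling method, and later work such as Pacchiano et al. (2020), bounds the master's regret in terms of a regret bound assumed for a candidate. Inequality (1) concerns the candidate's actual value and needs no such bound.

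**Evaluating learning algorithms.** Replay (Li et al., 2011) produces a valid run of a bandit algorithm that is shorter than the log. Meng, Chen and Gao (2026) compare two algorithms by reusing the rewards of one while running the other. Luo and Barber (2024) show that black-box evaluation requires many more observations than the sample size being evaluated. Online selection requires evaluation from far fewer.

**Compound decisions.** Our benchmark is a sequential form of the permutation-invariant oracle of Robbins (1951). For static problems, its near-equivalence with a separable oracle is studied by Hannan and Robbins (1955), Greenshtein and Ritov (2009), and Han and Niles-Weed (2024). Valiant and Valiant (2016) compete with such an oracle in distribution learning. Empirical Bayes methods have been developed for estimation after many adaptive experiments (Adusumilli, Gu and Tao, 2026) and for designing a study from completed ones (You, 2026). Kveton et al. (2021) and Hong et al. (2022) learn across bandit tasks under a specified hierarchical prior. Here there is no prior, and all strata run at once, so none is complete when the choice must be made.

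**Extrapolation to larger samples.** Prediction beyond the observed sample size goes back to Good and Toulmin (1956). Logarithmic extrapolation ranges appear in Orlitsky, Suresh and Wu (2016), Valiant and Valiant (2016), and Hao and Orlitsky (2020). Faridani (2024) extrapolates statistical power across Gaussian experiments. Lemma 2 adapts the three-lines argument of Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019), and Lemma 3 is a variant of the hard-to-distinguish priors used in that literature. Our main lower bound combines such priors with a bandit in which the absence of bad news is good news, as in Keller and Rady (2015). The combination produces the iterated logarithm.

Section 2 gives the setup and the design. Section 3 discusses a surrogate-guided example. Section 4 states the theoretical results, and Section 5 concludes. Proofs are in the appendices.

## 2 Extrapolation-Based Online Super Learner Adaptive Design

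### 2.1 Statistical Setup

**Sequential data structure.** Enrollment lasts $T$ periods and has planned size $n\ge16$. The covariate takes values $w\in\{1,\dots,M\}$, called strata. In each period, stratum $w$ supplies an independent Poisson number of participants with mean $\lambda_w/T$. Here $\lambda_w=np_w>0$ and $\sum_wp_w\le1$, so accrual may fall below plan.

A participant of stratum $w$ who receives treatment $a\in\{0,1\}$ has an independent outcome vector $Y=(Y_1,\dots,Y_K)$ with law $Q_{a,w}$. The primary outcome is $Y_K\in[0,1]$, and the other coordinates are surrogates. For a participant enrolled in period $t$, the outcome $Y_k$ can be used from period $t+d_k$ on, where $1\le d_k\le d_K=d\le T$. The unknown distribution is $Q=(p_w,Q_{0,w},Q_{1,w})_{w\le M}$.

**Assumption 1 (Discrete covariate and outcomes).** *We have $M\le n$, and $Y$ takes values in a known set of $D$ points.*

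This assumption is in force throughout. Positive constants $c,C$ depend only on $D$. We write

$$
L=\log n,\qquad \Lambda=n^{1/(8D+12)},\qquad \gamma=1/(24D+36).
$$

**Adaptive treatment randomization.** At the start of period $t$, a design $g$ announces probabilities $g_t(w)\in[0,1]$. It may use all available data and external randomness. Each new participant of stratum $w$ is then treated independently with probability $g_t(w)$. Put $\bar g(w)=T^{-1}\sum_tg_t(w)$.

### 2.2 Evaluation of Counterfactual Designs

Let $\mu_w$ be the mean primary outcome in stratum $w$ under control, and let $\Delta_w$ be the CATE on the primary outcome. The ideal estimand is

$$
\Psi(g;Q)=\frac1nE_{g,Q}\sum_iY_{i,K}=\sum_wp_w\big\{\mu_w+\Delta_w\,E_{g,Q}\,\bar g(w)\big\}. \tag{2}
$$

The expectation is over an experiment run by $g$ from the start. Any two designs differ in value by at most $\bar\Delta=\sum_wp_w|\Delta_w|$.

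We use three classes of designs.

- A design is *symmetric* if, for every $Q$, its value is unchanged when the strata of $Q$ are permuted.
- A design is *stratified* if each stratum $w$ is run by a rule $\pi_w$ that sees only that stratum's data.
- A stratified design is *simple* if all strata use the same rule.

Simple designs are symmetric. So is any design that treats the covariate as an unordered factor, however it pools information. This includes hierarchical Bayesian designs, and the meta-level design of Zhang et al. when its components treat the covariate in this way.

The experimenter may also supply a list, possibly empty, of at most $\exp(n^{1/4})$ stratified designs that do use the labels. Our benchmark is

$$
\Psi^*(Q)=\sup\{\Psi(g;Q):\ g\text{ is symmetric or listed}\}.
$$

The supremum is taken separately for each $Q$. Any design becomes symmetric when it is preceded by a uniformly random relabeling. So $\Psi^*$ covers an oracle that knows all of $Q$ except which stratum carries which label.

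Some restriction on the oracle is needed. Without symmetry, it would know the better arm in every stratum, which cannot be learned from a few participants each. A continuous surrogate could reveal the same information by acting as a name tag, which is one reason for Assumption 1.

### 2.3 Estimation by Extrapolation

Let $\theta_w=(\lambda_wQ_{a,w}(y))_{a,y}\in[0,\infty)^{2D}$. Write $P_\theta$ for the law of independent Poisson counts with mean vector $\theta$, and $P_\theta f$ for the mean of $f$ under this law.

**Lemma 1 (Poisson representation).** *For each single-stratum rule $\pi$ there is a known function $f_\pi:\mathbb N^{2D}\to[0,1]$ such that $E\,\bar\pi(w)=P_{\theta_w}f_\pi$ when $\pi$ is run in stratum $w$.*

**Lemma 2 (Extrapolation).** *Let $r,b\ge1$ and $f:\mathbb N^{2D}\to[0,1]$, and put $A=C(rb)^{2D}$. There is a function $h$ such that*

$$
\sup_{\theta\in[0,\infty)^{2D}}|P_{\theta/r}h-P_\theta f|\le Ae^{-b},\qquad \|h\|_\infty\le Ae^{2rb}.
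$$

Suppose that the first $t_0$ periods were run by any design with known probabilities in $[\zeta,1-\zeta]$, and that their outcomes are complete. Put $r=3T/(\zeta t_0)$. Form three disjoint samples as follows. A participant whose assigned arm had probability $x$ enters each sample with probability $\zeta/(3x)$, and is otherwise discarded.

Let $X_w^{(j)}$ count the participants of stratum $w$ in sample $j$ by arm and outcome. Given the past, the counts added in one period are independent Poisson variables with means $\zeta\theta_w/(3T)$. Hence the vectors $X^{(j)}_w$ are independent, with laws $P_{\theta_w/r}$.

From the first sample, define

$$
\hat\delta_w=\frac rn\sum_{a,y}(2a-1)\,y_K\,X^{(1)}_{w,a,y},\qquad\text{so that}\quad E\hat\delta_w=p_w\Delta_w,\quad \operatorname{Var}\hat\delta_w\le\frac{2rp_w}n. \tag{3}
$$

Assume $r\le L/24$, and let $h_\pi$ be given by Lemma 2 for $f_\pi$ with $b=L/(24r)$. For a set $S$ of strata and a stratified design $\pi$, the design-dependent part of (2) and its estimator are

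$$
G_S(\pi)=\sum_{w\in S}p_w\Delta_w\,P_{\theta_w}f_{\pi_w},\qquad
\hat G_S(\pi)=\sum_{w\in S}\hat\delta_w\,h_{\pi_w}(X^{(2)}_w).
$$

Let $\Pi$ consist of the listed designs and a countable family of simple designs whose functions $f_\pi$ are dense among all such functions under pointwise convergence. By dominated convergence, this family has the same supremum of $G_S$ as the class of all simple designs.

### 2.4 Online Super Learner Adaptive Design

Set $t_0=\lceil144(2D+1)\,T\log L/L\rceil$ and $\zeta=1/2$, so that $r=6T/t_0$. The design $\hat g$ has three steps.

1. Randomize equally in all periods before $t_0+d$. If any periods remain, form the three samples from the first $t_0$ periods.
2. Let $S$ be the set of strata with at most $\Lambda/r$ participants in the third sample. In each stratum outside $S$, assign arm $1\{\hat\delta_w>0\}$ from now on.
3. Choose $\hat\pi\in\Pi$ that maximizes $\hat G_S$ to within $1/n$. Run it in the strata of $S$, starting from its own first period with an empty history.

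The design requires no knowledge of the stratum sizes, the effect sizes, or the relation between surrogates and the primary outcome.

## 3 Selecting Between Surrogate-Guided Designs

Let the surrogate $Y_1\in\{0,1\}$ record an adverse event. Consider two simple designs:

- $g^0$ never treats.
- $g^1$ treats everyone in a stratum until an adverse event is seen there, and no one afterwards.

This pair shows why the context-specific score can mislead. For this illustration only, replace the probabilities $0$ and $1$ by $0.1$ and $0.9$, the limits used by Zhang et al. Take equal strata with mean size $m\ge1$ and $\sum_w p_w=1$. In half of them, the effect is $0.8\Delta$ and adverse events never occur. In the other half, the effect is $-\Delta$, and only treated participants have events, each with probability $1/m$.

Let $q_t$ be the probability that a harmed stratum has shown no event by period $t$. The expected advantage of $g^1$ over $g^0$ in that period is

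$$
0.4\,\Delta\,(0.8-q_t).
$$

On a history generated by $g^0$, we have $q_t\ge e^{-0.1}>0.9$. The expected context-specific advantage is therefore below $-0.04\Delta$ in every period. When $g^1$ runs on its own and $d/T\to0$, the average of $q_t$ tends to $(1-e^{-0.9})/0.9<0.66$. Its ideal advantage then exceeds $0.05\Delta$. Neither gap shrinks as strata are added.

The design $g^1$ pays early to identify harmed strata and benefits later. Starting it late wastes the benefit, and abandoning it wastes the payment. Our lower bound turns this tension into an unavoidable cost.

## 4 Theoretical Analysis

We first bound the error of the estimator.

**Theorem 1 (Simultaneous evaluation).** *In the setting of Section 2.3, let $r\le L/24$, and let $S$ be a fixed set of strata with $\lambda_w\le\Lambda$. Then*

$$
E\sup_{\pi\in\Pi}|\hat G_S(\pi)-G_S(\pi)|\le CL^{2D}\,n^{-1/(24r)}\,\bar\Delta+Cn^{-1/4}.
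$$

For example, suppose that all strata are small, $\zeta$ is fixed and $t_0=T$. The baseline $\sum_w p_w\mu_w$ can be estimated at rate $n^{-1/2}$ by inverse weighting. One completed adaptive experiment then gives the ideal estimands of all designs in $\Pi$ with error $O(L^{2D}n^{-\zeta/72})$.

The next result reduces arbitrary symmetric designs to simple ones.

**Theorem 2 (Pooling does not help the oracle).** *For every set $S$ of strata with $\lambda_w\le\Lambda$,*

$$
\Psi^*(Q)\le\sum_wp_w\mu_w+\sum_{w\notin S}p_w\max(\Delta_w,0)+\sup_{\pi\in\Pi}G_S(\pi)+\frac C\Lambda .
$$

Together, these theorems give the main upper bound.

**Theorem 3 (Oracle inequality).** *For every $Q$, the design of Section 2.4 satisfies*

$$
\Psi^*(Q)-\Psi(\hat g;Q)\le\Big(\frac dT+C\,\frac{\log\log n}{\log n}\Big)\bar\Delta+Cn^{-\gamma}.
$$

The lower bounds apply to every design, whether or not it is built from a library.

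**Theorem 4 (Lower bounds).** *There are absolute constants $c,n_0$ such that the following hold for $n\ge n_0$, every $T$, and all delays.*

*(a) Let the outcomes include a binary surrogate $Y_1$ and a binary primary outcome. Let $M=\lfloor n/L^3\rfloor$, $p_w=1/M$ and $0<\Delta\le L^{-3}$. For every design $g$ there is a $Q$ with $\max_w|\Delta_w|\le\Delta$ and*

$$
\max\{\Psi(g^0;Q),\Psi(g^1;Q)\}-\Psi(g;Q)\ge c\,\Delta\Big(\frac dT+\frac{\log\log n}{\log n}\Big).
$$

*(b) Let the only outcome be a primary outcome in $\{0,\frac12,1\}$, and let $M=\lfloor n/8\rfloor$. For every design $g$ there is a $Q$ with*

$$
\Psi^*(Q)-\Psi(g;Q)\ge c\Big(\frac dT+\frac1{\log n}\Big).
$$

Theorems 3 and 4(a) immediately give the exact order of the loss.

**Corollary 1 (Minimax cost of selecting a design online).** *Suppose there are $K\ge2$ binary outcomes. For large $n$ and $n^{-\gamma}\log n\le\Delta\le(\log n)^{-3}$,*

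$$
\max_{M\le n}\ \inf_g\ \sup_{Q:\,\bar\Delta\le\Delta}\{\Psi^*(Q)-\Psi(g;Q)\}\ \asymp\ \Delta\Big(\frac dT+\frac{\log\log n}{\log n}\Big),
$$

*with constants depending only on $K$. The same holds when $\Psi^*$ is replaced by the better of $g^0$ and $g^1$.*

The rate has a simple explanation. After a fraction $\tau$ of the experiment, stand-alone values can be forecast to relative accuracy about $n^{-c\tau}$, up to logarithmic factors. Postponing the choice until then costs a fraction $\tau$. The two costs balance at $\tau\asymp\log\log n/\log n$.

## 5 Conclusions

A meta-level design can match the stand-alone value of every symmetric adaptive design at once, without assuming that any surrogate is valid. Relative to the size of the treatment effects, the optimal cost is of order $d/T+\log\log n/\log n$. The first term is the wait for the primary outcome. The second is the time needed to forecast how each candidate would go on to learn.

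The results have limits. Designs that smooth across neighboring covariate values, such as the spline-based candidates of Zhang et al., are not symmetric and are not covered. Our constants are large, and we do not address the cost of optimizing over $\Pi$. For effects of constant size, Theorems 3 and 4(b) leave a gap of a factor $\log\log n$.

## Appendix A. Proof of the Evaluation Result

For a Poisson variable $Z$ with mean $\nu$, Chernoff's bound and the inequality $z\log(z/\nu)-z+\nu\ge(\sqrt z-\sqrt\nu)^2$ give

$$
P(|\sqrt Z-\sqrt\nu|\ge x)\le2e^{-x^2}. \tag{4}
$$

### A.1 Proof of Lemma 1

Given counts $x=(x_{a,y})$, create $x_{a,y}$ potential participants with arm $a$ and outcome $y$. Give each an independent uniform period. In period $t$, enroll those of arm 1 with probability $\pi_t$ and those of arm 0 with probability $1-\pi_t$, in random order. Reveal their outcomes to $\pi$ with the prescribed delays. Let $f_\pi(x)$ be the mean of $T^{-1}\sum_t\pi_t$ in this simulation.

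If $x\sim P_{\theta_w}$, the potential participants of different periods are independent. By Poisson thinning, those enrolled in period $t$ have the same conditional law, given the past, as in a real run of $\pi$. ∎

### A.2 Proof of Lemma 2

Put $q=2D$ and $\rho=2r$. Split $X\sim P_{\theta/r}$ by fair coins into independent vectors $X',X''\sim P_{\theta/\rho}$. We construct an estimator from $(X',X'')$. Averaging it over the coins gives $h(X)$.

**Step 1: one frequency.** For $\omega\in[-\pi,\pi]^q$, the characteristic function of $P_\theta$ is

$$
\varphi(\omega)=\exp\Big\{-\sum_j\theta_j(1-e^{i\omega_j})\Big\}.
$$

Define

$$
s_j(z)=\frac2{z+i\rho^{-1}\cot(\omega_j/2)},\qquad F(z)=\exp\Big\{-\rho^{-1}\sum_j\theta_js_j(z)\Big\},
$$

with $s_j=0$ if $\omega_j=0$. On $\operatorname{Re}z>0$, the function $F$ is analytic and bounded by one. Since $s_j(1/\rho)=\rho(1-e^{i\omega_j})$, we have $F(1/\rho)=\varphi(\omega)$. On the line $\operatorname{Re}z=1$, we have $|1-s_j(z)|=1$ and $E\prod_j(1-s_j(z))^{X''_j}=F(z)$.

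Let $\nu$ be the harmonic measure of the strip $0<\operatorname{Re}z<1$ seen from $1/\rho$, and put

$$
k_\omega(x)=\int_{\operatorname{Re}z=1}e^{b(\rho z-1)}\prod_j(1-s_j(z))^{x_j}\,\nu(dz).
$$

The function $e^{b(\rho z-1)}F(z)$ is bounded and analytic on the strip. Its value $\varphi(\omega)$ at $1/\rho$ is therefore the $\nu$-average of its boundary values. On the left boundary its modulus is at most $e^{-b}$. Hence

$$
|k_\omega|\le e^{\rho b},\qquad|Ek_\omega(X'')-\varphi(\omega)|\le e^{-b}. \tag{5}
$$

**Step 2: localization.** Put $R=\sqrt{\rho b}$, $v_j=\sqrt{\rho X'_j}$ and $\vartheta_j=\pi\min(1,2R/v_j)$. Define

$$
B=\{x\in\mathbb N^q:|\sqrt{x_j}-v_j|\le2R\text{ for all }j\},\qquad\Omega=\prod_j[-\vartheta_j,\vartheta_j].
$$

The $j$th side of $B$ has at most $CR(v_j+R)$ points, so $|B|\operatorname{vol}(\Omega)\le CR^{2q}$. Let

$$
\hat f(\omega)=(2\pi)^{-q}\sum_{x\in B}f(x)e^{-i\omega\cdot x}.
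$$

Our estimator is the real part of $\int_\Omega\hat f(\omega)k_\omega(X'')\,d\omega$. By (5) and $|\hat f|\le|B|$, it is bounded by $CR^{2q}e^{\rho b}$. Its mean given $X'$ is within $CR^{2q}e^{-b}$ of $\operatorname{Re}\int_\Omega\hat f\varphi$, which is itself bounded by $CR^{2q}$.

By (4), the event that $|v_j-\sqrt{\theta_j}|\le R$ for all $j$ fails with probability at most $2qe^{-b}$. Its failure thus contributes at most $CR^{2q}e^{-b}$ to the bias. On this event, (4) and Fourier inversion give

$$
\Big|P_\theta f-\int_{[-\pi,\pi]^q}\hat f\varphi\Big|\le P_\theta(B^c)\le2qe^{-b}.
$$

It remains to bound the integral outside $\Omega$ on the same event. If $\vartheta_j<\pi$, then $v_j>2R$ and $\theta_j\ge v_j^2/4$. The $j$th factor of $|\varphi|$ is then at most $\exp\{-v_j^2\omega_j^2/(2\pi^2)\}$. Its total integral is at most $C\vartheta_j$, and its integral over $\vartheta_j<|\omega_j|\le\pi$ is at most $C\vartheta_je^{-b}$. Both bounds are trivial if $\vartheta_j=\pi$. Therefore

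$$
\int_{[-\pi,\pi]^q\setminus\Omega}|\hat f\varphi|\le C|B|\operatorname{vol}(\Omega)e^{-b}\le CR^{2q}e^{-b}.
$$

Since $R^{2q}=(2rb)^{2D}$, the lemma follows. ∎

### A.3 Proof of Theorem 1

With $b=L/(24r)$, Lemma 2 gives $\|h_\pi\|_\infty\le h_{\max}:=CL^{2D}n^{1/12}$. The first two samples are independent, so for every $\pi$,

$$
|E\hat G_S(\pi)-G_S(\pi)|\le CL^{2D}n^{-1/(24r)}\bar\Delta.
$$

By (3), $V^2:=\sum_{w\in S}E\hat\delta_w^2\le(\Lambda+2r)/n\le C\Lambda/n$.

For a simple design, $\hat G_S(\pi)=\sum_xh_\pi(x)Z(x)$, where $Z(x)=\sum_{w\in S}\hat\delta_w1\{X_w^{(2)}=x\}$. We have $\sum_x\operatorname{Var}Z(x)\le V^2$. Apply Cauchy–Schwarz on the box $[0,4\Lambda]^{2D}$ and (4) outside it:

$$
E\sum_x|Z(x)-EZ(x)|\le(4\Lambda+1)^DV+C\sqrt n\,Ve^{-\Lambda}\le Cn^{-3/8}.
$$

The largest fluctuation over simple designs thus has mean at most $Ch_{\max}n^{-3/8}\le Cn^{-1/4}$.

For each of the $J$ listed designs, $\hat G_S$ is a sum of independent terms bounded by $h_{\max}|\hat\delta_w|$. Symmetrization and the sub-Gaussian maximal inequality bound the mean of the largest fluctuation by

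$$
2\sqrt{2\log(2J)}\,h_{\max}V\le CL^{2D}n^{1/8+1/12+1/40-1/2}\le Cn^{-1/4}.\qquad∎
$$

## Appendix B. Proof That Pooling Does Not Help the Oracle

The bound in Theorem 2 is immediate for a listed design and when $S$ is empty. Fix a symmetric design $g$ and a nonempty $S$. We compare a random permutation of the strata with independent strata. Since $g$ may be arbitrarily sensitive to this change, we compare exponential moments.

**Step 1: rounding.** Put $\epsilon=\Lambda^{-4}=n^{-1/(2D+3)}$. For $w\in S$, round $\lambda_w$ and each $Q_{a,w}(y)$ up to a positive multiple of $\epsilon$, and renormalize the outcome laws. Call the result the *type* of $w$, and denote its parameters with tildes. The number of types is at most

$$
N_0=C\Lambda\epsilon^{-2D-1}=Cn\Lambda^{-7}.
$$

The *potential data* of a stratum are its arrival counts and, for each participant, independent outcomes under both arms. We have $\mathrm{KL}(Q_{a,w}\|\tilde Q_{a,w})\le\log(1+D\epsilon)$, and the arrival counts contribute at most $\epsilon$. So the divergence of the true law of the potential data from the rounded law is at most

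$$
\epsilon+2D\epsilon\lambda_w. \tag{6}
$$

Also $|\lambda_w\Delta_w-\tilde\lambda_w\tilde\Delta_w|\le C\epsilon\Lambda$.

**Step 2: two laws.** We define two joint laws of the types and potential data in $S$.

- Under $P^{\rm perm}$, permute the true parameters uniformly within $S$, and generate data from them.
- Under $P^{\rm iid}$, draw types independently from the empirical distribution of types in $S$, and generate data from the rounded parameters.

The other strata and all randomization have the same law in both cases. We regard them as an independent seed.

Under $P^{\rm perm}$, the vector of types is uniform over the arrangements of a fixed multiset. Under $P^{\rm iid}$, these arrangements are equally likely and have total probability at least $(|S|+1)^{-N_0}$ (Cover and Thomas, 2006, Theorem 11.1.4). The chain rule, convexity and (6) give

$$
\mathrm{KL}(P^{\rm perm}\|P^{\rm iid})\le N_0\log(n+1)+C\epsilon n\le Cn\Lambda^{-4}. \tag{7}
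$$

Let $U_w=\tilde\lambda_w\tilde\Delta_w\,\bar g(w)$, computed with the type placed at label $w$. Then $|U_w|\le2\Lambda$. Averaging (2) over permutations of $S$ and using symmetry,

$$
\Psi(g;Q)\le\sum_wp_w\mu_w+\sum_{w\notin S}p_w\max(\Delta_w,0)+\frac1nE^{\rm perm}\sum_{w\in S}U_w+C\epsilon\Lambda. \tag{8}
$$

**Step 3: a product bound.** Let $E_\pi$ refer to one stratum drawn as under $P^{\rm iid}$ and run by the rule $\pi$, with corresponding payoff $U$. We claim that for $\beta>0$,

$$
E^{\rm iid}\exp\Big(\beta\sum_{w\in S}U_w\Big)\le\Big(\sup_\pi E_\pi e^{\beta U}\Big)^{|S|}. \tag{9}
$$

Let $O_{w,t}$ be the record of stratum $w$ at the start of period $t$. It contains the arrivals, treatments, revealed outcomes and past announced probabilities. Under $P^{\rm iid}$, condition on the design's seed and all records. The likelihood factors over strata, and the design's choices involve no unobserved quantity. Hence the types and unrevealed outcomes are conditionally independent across strata, and their law in stratum $w$ depends only on $O_{w,t}$. The next records are therefore conditionally independent too, with laws determined by $(O_{w,t},g_t(w))$.

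For one stratum, define

$$
V_{T+1}(o)=E[e^{\beta U}\mid O_{T+1}=o],\qquad V_t(o)=\max_{x\in[0,1]}E[V_{t+1}(O_{t+1})\mid O_t=o,\ g_t=x].
$$

The data are countably valued, and these functions are bounded and continuous in the announced probabilities. So a measurable rule attains the maxima, and $V_1=\sup_\pi E_\pi e^{\beta U}$. By conditional independence and positivity, $\prod_{w\in S}V_t(O_{w,t})$ is a supermartingale under $g$. Its terminal mean is the left side of (9), which proves the claim.

**Step 4: change of measure.** Put $v=\sup_\pi E_\pi U$. Hoeffding's lemma gives $E_\pi e^{\beta U}\le\exp(\beta v+2\beta^2\Lambda^2)$. Use the entropy inequality $E_PX\le\mathrm{KL}(P\|P')+\log E_{P'}e^X$ with (7), (9) and $\beta=\Lambda^{-3}$:

$$
E^{\rm perm}\sum_{w\in S}U_w\le|S|v+2\beta n\Lambda^2+\frac{Cn\Lambda^{-4}}\beta\le|S|v+\frac{Cn}\Lambda .
$$

Finally, $|S|v=\sup_\pi\sum_{w\in S}\tilde\lambda_w\tilde\Delta_wP_{\tilde\theta_w}f_\pi$. By (6) and Pinsker's inequality, undoing the rounding changes a rule's mean allocation by at most $C\sqrt{\epsilon\Lambda}$. Since $\sum_w\lambda_w\le n$ and $|S|\le n$,

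$$
|S|v\le n\sup_{\pi\in\Pi}G_S(\pi)+Cn\sqrt{\epsilon\Lambda}+Cn\epsilon\Lambda.
$$

Substituting these bounds into (8) proves Theorem 2. ∎

## Appendix C. Proof of the Oracle Inequality

Equal randomization occupies a fraction at most

$$
\eta=\frac{t_0+d-1}T\le\frac dT+C\frac{\log L}L
$$

of the periods. If $\eta\ge1$, Theorem 3 holds because the loss never exceeds $\bar\Delta$. Otherwise $6\le r\le L/\{24(2D+1)\log L\}$, so $L^{2D}n^{-1/(24r)}\le1/L$.

The size of the third sample in stratum $w$ is Poisson with mean $2\lambda_w/r$. By (4), with probability at least $1-2ne^{-c\Lambda/r}\ge1-C/n$,

$$
\lambda_w\le\Lambda\ \text{ for all }w\in S,\qquad\lambda_w\ge\Lambda/4\ \text{ for all }w\notin S.
$$

Condition on a third sample with this property. This fixes $S$ and leaves the law of the other two samples unchanged. We compare $\hat g$ with the right side of Theorem 2. There are three losses.

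*Large strata.* For $w\notin S$, choosing the wrong arm loses $p_w|\Delta_w|$, and this happens only if $|\hat\delta_w-p_w\Delta_w|\ge p_w|\Delta_w|$. By (3), the expected loss is at most $p_w\sqrt{2r/\lambda_w}$. The sum over these strata is at most $\sqrt{8r/\Lambda}\le C\Lambda^{-1/3}=Cn^{-\gamma}$.

*Small strata.* By Theorem 1,

$$
\sup_{\pi\in\Pi}G_S(\pi)-E\,G_S(\hat\pi)\le C\bar\Delta/L+Cn^{-1/4}.
$$

*Late start.* The selected rules run on fresh participants. Relative to a full run, their last $\eta T$ periods are replaced by equal randomization. This changes each mean allocation by at most $\eta$, and hence the value by at most $\eta\bar\Delta$.

Adding these losses, the term $C/\Lambda$, and the probability of the excluded event proves Theorem 3. ∎

## Appendix D. Proof of the Lower Bounds

All constants in this appendix are absolute, and $n$ is large.

### D.1 A Sign That Is Hidden Early

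**Lemma 3.** *Let $\alpha,\tau\in(0,1]$. There are random variables $\chi\in\{-1,1\}$ and $H\ge0$ with $P(H=0)\ge1/4$ and $EH\le C/\sqrt\tau$ such that:*

*(i) The function $\psi(s)=E[\chi e^{-sH}]$ is positive on $[0,1]$ and at least $e^{-5/\alpha}/4$ on $[\frac12,1]$.*

*(ii) The numbers $c_k=E[\chi e^{-\tau H}(\tau H)^k/k!]$ satisfy $\sum_{k\ge0}|c_k|\le Ce^{-1/(6\alpha\tau)}$.*

*Proof.* Let $U$ have the symmetric triangular density on $[\pi/2,3\pi/2]$. For $j\in\mathbb Z$,

$$
Ee^{ijU}=(-1)^ju_j,\qquad u_j=\Big\{\frac{\sin(\pi j/4)}{\pi j/4}\Big\}^2,\qquad u_0=1,\qquad\sum_ju_j=4.
$$

Let $P(J=j)=u_je^{-\alpha\tau j^2}/Z$, where the normalizer $Z$ lies in $[1,4]$. Put $\chi=(-1)^J$ and $H=\alpha J^2$. Then $P(H=0)=1/Z$ and $EH\le C\alpha\sum_{j\ge1}e^{-\alpha\tau j^2}\le C/\sqrt\tau$.

Write $z=\alpha(s+\tau)$. When $\operatorname{Re}z>0$, Poisson summation gives

$$
\psi(s)=\frac1ZE\sum_{j\in\mathbb Z}e^{ijU-zj^2}=\frac1Z\sqrt{\frac\pi z}\;E\sum_{k\in\mathbb Z}\exp\Big\{-\frac{(U+2\pi k)^2}{4z}\Big\}. \tag{10}
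$$

This is positive for real $s\ge0$. For $s\in[\frac12,1]$ we have $\alpha/2\le z\le2$, and some $k$ has $|U+2\pi k|\le\pi$. This proves (i).

The $c_k$ are the Taylor coefficients of $y\mapsto\psi(\tau(1-y))$. On $|y|\le3/2$ we have $z=\alpha\tau(2-y)$, so $|z|\ge\alpha\tau/2$ and $\operatorname{Re}(1/z)\ge2/(7\alpha\tau)$. Every $k$ has $|U+2\pi k|\ge\pi/2$. Thus (10) is bounded in modulus by

$$
C(\alpha\tau)^{-1/2}e^{-\pi^2/(56\alpha\tau)}\le Ce^{-1/(6\alpha\tau)}.
$$

By Cauchy's estimate, $|c_k|$ is at most $(2/3)^k$ times this bound. This proves (ii). ∎

We use the following consequence. Given $(\chi,H)$, let $\xi$ be a Poisson process of rate $1+H$ on $[0,\tau]$. It can be generated from a Poisson$(\tau H)$ count and independent randomness. Therefore

$$
\mathrm{TV}\big\{(\chi,\xi),(-\chi,\xi)\big\}\le Ce^{-1/(6\alpha\tau)}. \tag{11}
$$

### D.2 Proof of Theorem 4(a)

**Step 1: the delay.** Consider two distributions with no adverse events, one with $\Delta_w\equiv\Delta$ and one with $\Delta_w\equiv-\Delta$. The better candidate always treats under the first and never treats under the second. During the first $d$ periods no primary outcome is available, so $g$ behaves identically under both. Its two losses sum to at least $\Delta d/T$.

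Put

$$
\alpha=\frac{50}{\log L},\qquad\tau=\frac{\log L}{600L},\qquad m=\frac nM\in[L^3,2L^3].
$$

It now suffices to prove a second lower bound of $c\Delta\tau-C\Delta d/T$, since a suitable convex combination of the two bounds gives the theorem. We may assume $\tau T\ge2$, as otherwise the delay bound is enough. With these parameters, $e^{-5/\alpha}=L^{-1/10}$ and $e^{-1/(6\alpha\tau)}=n^{-2}$.

**Step 2: two priors.** Let $\kappa=\int_0^1Ee^{-(1+H)s}\,ds$. Under prior $\sigma\in\{-1,1\}$, the strata are independent, and each is of one of two equally likely kinds.

- In a *good* stratum, $\Delta_w=\Delta\kappa/2$ and there are no adverse events.
- A *bad* stratum draws its own $(\chi,H)$ and has $\Delta_w=-\Delta(1-\sigma\chi)/2\le0$. Its $k$th treated participant has an adverse event if a Poisson process of rate $1+H$ has a point in $((k-1)/m,k/m]$. Untreated participants have none.

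Primary outcomes are Bernoulli$(\frac12+a\Delta_w)$, independent of adverse events given the parameters. Any other surrogates are constant. The *gain* in a stratum is $\Delta_w$ times the number treated. Then $n\Psi$ equals $n/2$ plus the expected total gain.

For $x\in[0,1]$, define

$$
B(x)=\kappa x-\int_0^xEe^{-(1+H)s}\,ds,\qquad I(x)=\int_0^xe^{-s}\psi(s)\,ds.
$$

We have $B(0)=B(1)=0$ and $B''\ge P(H=0)/e\ge1/(4e)$. By Lemma 3(i), $I$ is increasing. Hence

$$
B(x)\le-\frac{x(1-x)}{22},\qquad I(\tfrac34)-I(\tfrac12)\ge cL^{-1/10}\ge\tau. \tag{12}
$$

**Step 3: the gain of an arbitrary design.** Fix a stratum $w$. We make two changes.

First, count only the gain from its first $\lfloor m\rfloor$ participants. This alters the expected gain by at most $C\Delta\sqrt m$.

Second, replace its primary outcomes by fair coins. The divergence from this modified experiment is at most $4m\Delta^2$. By Pinsker's inequality and $m\Delta\le2$, the expected gain changes by at most $C\Delta m\cdot\Delta\sqrt m\le C\Delta\sqrt m$.

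Now consider the *event-free run*. It uses the same arrivals, randomization, coins and other strata, but suppresses all adverse events in stratum $w$. Let $N$ be the number it treats among the first $\lfloor m\rfloor$ participants of $w$. Then $N$ is independent of the parameters and the event process of $w$.

If $w$ is good, the actual number treated is $N$. If $w$ is bad, the actual run agrees with the event-free run up to the first adverse event. Given $N$ and the parameters, the expected number treated is then at least

$$
\sum_{k=0}^{N-1}e^{-(1+H)k/m}\ge m\int_0^{N/m}e^{-(1+H)s}\,ds.
$$

Effects in bad strata are nonpositive. With $x=N/m$, the expected gain of $g$ is therefore at most

$$
\frac{m\Delta}4E_\sigma\{B(x)+\sigma I(x)\}+C\Delta\sqrt m. \tag{13}
$$

**Step 4: the gains of the candidates.** The gain of $g^0$ is zero. The design $g^1$ treats everyone in a good stratum. In a bad stratum, it treats up to the first event and for at most $d$ further periods. Given $H$, the expected number treated there is at most

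$$
m\int_0^1e^{-(1+H)s}ds+C\sqrt m+md/T.
$$

Under prior $+1$, its expected gain is thus at least

$$
\frac{m\Delta}4I(1)-C\Delta\Big(\sqrt m+\frac{md}T\Big). \tag{14}
$$

**Step 5: early choices are costly under one of the priors.** Put $k_0=\lfloor\tau m/8\rfloor$. Let $N'$ be the number treated among the first $k_0$ participants of $w$ in the event-free run. Then $x\ge N'/m$ and $1-x\ge(k_0-N')/m$. We claim that

$$
-B(x)+I(x)\ge\frac{N'}{88m},\qquad-B(x)+I(1)-I(x)\ge\frac{k_0-N'}{88m}. \tag{15}
$$

For the first inequality, use the bound on $B$ in (12) if $x\le3/4$, and the bound on $I$ otherwise. For the second, use the bound on $B$ if $x\ge1/2$, and the bound on $I$ otherwise.

**Step 6: early choices cannot reflect the prior.** In the first $\lfloor\tau T/2\rfloor$ periods, each stratum receives a Poisson number of participants with mean in $[\tau m/4,\tau m/2]$. Since $\tau m/L\to\infty$, with probability $1-o(1)$ all these numbers lie in $[k_0,\tau m]$.

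On that event, $N'$ is determined by the other strata's effects, their event processes on $[0,\tau]$, and randomness whose law does not depend on $\sigma$. The effect in a bad stratum is a function of $\sigma\chi$. By (11), the laws of $N'$ under the two priors differ by at most $CMn^{-2}+o(1)$ in total variation. Hence

$$
E_{-1}N'+E_{+1}(k_0-N')\ge k_0/2.
$$

Compare $g$ with $g^0$ under prior $-1$ and with $g^1$ under prior $+1$. By (13)–(15), the two expected shortfalls in stratum $w$ sum to at least

$$
c\Delta\tau m-C\Delta(\sqrt m+md/T).
$$

Sum over strata and divide by $n=mM$. Since $m^{-1/2}=o(\tau)$, some $Q$ in the support of one prior gives a loss of at least $c\Delta\tau-C\Delta d/T$. ∎

### D.3 Proof of Theorem 4(b)

The argument of Step 1 above, with effects $\pm\frac12$ and the two constant designs, gives a lower bound $cd/T$. Take $\alpha=1$ and $\tau=1/(12L)$. It suffices to prove a lower bound $c\tau-Cd/T$ when $\tau T\ge2$.

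**Step 1: two priors.** Put $\lambda=1+H$ and $z_0=E(1/\lambda)\in[\frac14,1]$. Let $E'$ denote expectation after reweighting the law of $(\chi,H)$ by $1/(z_0\lambda)$. Then $E'\lambda\le4$ and $E'\lambda^2\le C\sqrt L$.

Under prior $\sigma\in\{-1,1\}$, each stratum independently draws $(\chi,\lambda)$ from the reweighted law, together with a hidden fair coin in $\{0,1\}$. Its mean size is $\lambda$, and its *variable arm* is $(1+\sigma\chi)/2$. Everyone on that arm has outcome equal to the coin. Everyone on the other arm has outcome $\frac12$.

The sum $\sum_wp_w$ has mean at most $\frac12$ and variance at most $C\sqrt L/n$. Draws for which it exceeds one therefore contribute $O(\sqrt L/n)$ to any expected shortfall, and can be discarded at the end.

**Step 2: the gain of an arbitrary design.** Rescale time to $[0,1]$, and give participants uniform arrival times within their periods. Measure gains relative to the outcome $\frac12$. A participant's expected gain is at most $\frac14$, and it is zero unless an earlier participant of the stratum received the variable arm. If the stratum has $N$ participants, its expected gain is thus at most

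$$
\tfrac14E(N-2)_++\tfrac14P(N\ge2,\ \text{the first participant receives the variable arm}). \tag{16}
$$

Let $x_t$ be the mean probability announced for this stratum in period $t$, in the run where it has had no arrivals. That run is independent of the stratum's parameters. A first arrival at time $s$, followed by at least one more, has density $\lambda(e^{-\lambda s}-e^{-\lambda})$. Hence (16) equals a quantity that does not depend on the design, plus

$$
\frac\sigma{4z_0}\sum_{t=1}^Tx_t\int_{(t-1)/T}^{t/T}\{e^{-s}\psi(s)-e^{-1}\psi(1)\}\,ds. \tag{17}
$$

**Step 3: a nearly optimal simple design.** For each prior, choose $x_t\in\{0,1\}$ to maximize (17). Use these probabilities until the first participant arrives, and wait for that outcome. If it is $\frac12$, try the other arm and wait again. Then use the better arm.

This design attains (16) except for participants who arrive during the two waits. It therefore comes within $Cd/T$ per stratum of the maximum of (16).

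**Step 4: early choices cannot reflect the prior.** For $s\le\tau$, Lemma 3(ii) gives $\psi(s)\le Cn^{-2}$, whereas $\psi(1)\ge e^{-5}/4$. So for $t\le\tau T$, the integral in (17) is at most $-c/T$. The two priors call for opposite values of $x_t$ in all these periods.

Suppose that we reveal the variable arm and the coin of every stratum that has an arrival by time $\tau$. For one stratum, the total variation distance between the two priors' data is then at most

$$
\sum_{k\ge1}\Big|E'\Big[\chi\,\frac{e^{-\tau\lambda}(\tau\lambda)^k}{k!}\Big]\Big|
\le4\sum_{k\ge0}\Big|E\Big[\chi\,\frac{e^{-\tau\lambda}(\tau\lambda)^k}{k!}\Big]\Big|\le Cn^{-2},
$$

by (11). Thus, for $t\le\tau T$, any design's $x_t$ differs between the priors by $O(1/n)$.

Each such period contributes at least $c/T$ to the sum of the two shortfalls in (17). Later periods contribute nonnegative amounts. The sum of the shortfalls is therefore at least $c\tau-Cd/T$ per stratum. Summing over the $\lfloor n/8\rfloor$ strata and dividing by $n$ completes the proof. ∎
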